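\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lm}{\mathcal{L}_{\mathrm{max}}}
\newcommand{\La}{\mathcal{L}_{\mathrm{av}}}
\newcommand{\mix}{P_{\mathrm{mix}}}

\title{The Asymptotic Seed--Leakage Tradeoff of Wiretap Codes\\ using Code-Independent Hash Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the mutual information leaked by a hash-based wiretap code depends on the number $J$ of public seeds, when one balanced hash family must serve every channel code of a given size and error probability. The channels are discrete memoryless, the message and the seed are uniform, and the channel codes have $e^{n\rho-g_n}$ words, where $\rho$ is at most the capacity and $\sqrt n\ll g_n\ll n$. If $J\to\infty$ subexponentially and the message rate $R>0$ is below the worst-case secrecy threshold, the least worst-case leakage is a constant times $n/J$, up to $o(n/J)$. For maximal error, the constant is the solution of $\lambda=G(R+\lambda)$, where $G$ is a single-letter bottleneck function. For average error $\varepsilon$, it is $(1-\varepsilon)G(R+C_U)+\varepsilon C_U$, where $C_U$ is the eavesdropper's capacity. For maximal error, linear families and families sampled from a universal$_2$ family can miss the optimum by arbitrarily large factors. When $C_U\le\rho$, we also find the exact worst-case leakage rate of balanced universal$_2$ hashing.
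\end{abstract}

\section{Introduction}

Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck78} found the largest rate at which a message can be sent reliably to one receiver and hidden from another. A modular way to approach such rates is to place the random inverse of a publicly seeded hash function in front of an ordinary channel code \cite{hayashi,btv,tyagi,wiese}. Akcay \cite{akcay} analyzes this scheme for a degraded wiretap channel whose legitimate and eavesdropping channels have capacities $C_V$ and $C_U$. Assuming a conjecture on R\'enyi entropies, he bounds the leakage rate at message rate $R$ by $|R-(C_V-C_U)|^+$ and gives a second-order refinement. His bounds apply to \emph{every} capacity-achieving code and \emph{every} balanced universal$_2$ family. The seed is what makes the first quantifier possible: for one known code, the best seed can simply be fixed.

A universal$_2$ family from $\bA$ to $\bM$ has at least $|\bA|/|\bM|$ members \cite{stinson}, which is exponential in the blocklength $n$. Shorter seeds are studied in \cite{tsurumaru,cheraghchi}. Agrawal \cite{agrawal} proves the existence of extractors with $O(t/\beta)$ seeds for entropy deficiency $t$ and Kullback--Leibler error $\beta$, which points to a leakage of order $n/J$ with $J$ seeds. Lower bounds for extractors are given in \cite{rt}, and sharp results for a fixed number of Kolmogorov extractors in \cite{bienvenu}. These lower bounds choose the source freely. They do not apply here, because the source has to be the eavesdropper's posterior for a code that the legitimate receiver can decode. To our knowledge, the leading constant for the modular scheme was not known.

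The purpose of this paper is to find that constant. A natural guess is the amount of information per channel use that the eavesdropper can obtain about the codeword. This guess is in general too large. Reliability limits what she can learn about any \emph{function} of the codeword, so it pays to discard part of the input, in the same way for all seeds, before hashing. Balancing what is kept against what she learns gives the equation $\lambda=G(R+\lambda)$. Our main result is a matching lower bound: given any balanced family, we construct a reliable code on which it leaks this much, up to a factor that tends to one exponentially in $J$. Under an average error constraint the constant is different, and we find it as well. We also determine how far the first-order bound of \cite{akcay} can be improved. We use neither degradedness nor the conjecture. The standing assumptions are those of Section~\ref{sec:model}.

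In Section~\ref{sec:model}, we define the worst-case leakage, and in Section~\ref{sec:G}, the function $G$. In Section~\ref{sec:density}, we bound the eavesdropper's information about a function of the codeword by the image-size method of \cite{agk,km}. In Section~\ref{sec:hash}, we give a balanced version, with leading constant one, of the probabilistic construction of extractors in \cite{rt,agrawal}. In Section~\ref{sec:codes}, we build superposition codes \cite{cover} whose clouds are indexed by the values of given hash functions; this is the main new step. In Section~\ref{sec:main}, we prove the theorems and evaluate them for erasure and binary symmetric channels.

\section{Preliminaries}

All sets are finite, and logarithms are natural unless bits are mentioned. We write $[K]=\{1,\dots,K\}$, $|x|^+=\max\{x,0\}$, and $\mix$ for the uniform distribution on $\bM$. Mutual information is denoted by $I(X\wedge Y)$, or by $I(P;W)$ for an input distribution $P$ and a channel $W$. The image of a distribution $P$ under a map $f$ is $fP$.

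\begin{defn}
A map $f:\bA\to\bM$ is \emph{balanced} if every preimage has $|\bA|/|\bM|$ elements. A \emph{family with $J$ seeds} is a list $F=(f_1,\dots,f_J)$ of balanced maps. Following \cite{akcay}, it is \emph{c-universal$_2$} if $\Pr(f_S(a)=f_S(a'))\le1/|\bM|$ for all $a\ne a'$, where $S$ is uniform on $[J]$.
\end{defn}

\begin{lem}\label{lem:types}
\cite[Lemmas 2.2 and 2.6]{info} A sequence of $k$ independent uniform symbols from $\bM$ has at most $(k+1)^{|\bM|}$ possible types. The probability of a possible type $P$ lies between $(k+1)^{-|\bM|}e^{-kD(P\|\mix)}$ and $e^{-kD(P\|\mix)}$.
\end{lem}

\begin{lem}\label{lem:blow}
(Blowing up \cite{agk}, \cite[Lemma 5.4]{info}) For a channel $W$ and a sequence $\alpha_n\to0$, there are $l_n=o(n)$ and $\eta_n\to0$ with the following property. For every $x^n$, if a set has probability at least $e^{-n\alpha_n}$ under $W^n(\cdot|x^n)$, then its Hamming $l_n$-neighborhood has probability at least $1-\eta_n$.
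\end{lem}

\section{Channel Model}\label{sec:model}

The discrete memoryless channels $V:\mathbf X\to\mathbf Y$ and $U:\mathbf X\to\mathbf E$ lead to the legitimate receiver and to the eavesdropper. Their capacities are $C_V>0$ and $C_U$. Only these marginal channels matter, so we take the outputs to be conditionally independent given the input.

Fix $0<R\le\rho\le C_V$ and $0<\varepsilon<1$. At blocklength $n$ we have a set $\bA$ of \emph{labels} and a set $\bM$ of messages. Their sizes are powers of two with $|\bM|\le|\bA|$ and
\begin{equation}\label{eq:sizes}
\log|\bM|=nR+o(n),\qquad \log|\bA|=n\rho-g_n,\qquad g_n/\sqrt n\to\infty,\qquad g_n/n\to0 .
\end{equation}
The case $\rho=C_V$ is that of capacity-achieving codes. A \emph{code} is a pair of maps $e_0:\bA\to\mathbf X^n$ and $d_0:\mathbf Y^n\to\bA$. Its maximal and average error probabilities over $V^n$ are taken over the labels.

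The message $M$ and the public seed $S$ are independent and uniform. The sender draws $A$ uniformly from $f_S^{-1}\{M\}$ and transmits $e_0(A)$, and the receiver outputs $f_S(d_0(Y^n))$. Since the maps are balanced, $A$ is uniform and independent of $S$. The leaked information is therefore
\begin{equation}\label{eq:leak}
I(M\wedge E^nS)=\frac1J\sum_{j=1}^J I(f_j(A)\wedge E^n).
\end{equation}

\begin{defn}
$\Lm(F)$ is the maximum of \eqref{eq:leak} over all codes with maximal error at most $\varepsilon$, and $\La(F)$ is its maximum over all codes with average error at most $\varepsilon$. Their minima over all families with $J$ seeds are $\Lm^*(J)$ and $\La^*(J)$.
\end{defn}

All $o(\cdot)$ and $O(\cdot)$ terms below are uniform over hash functions, codes and labels.

\section{The Bottleneck Function}\label{sec:G}

\begin{defn}
Let $C_*:=\max\{I(P;U):I(P;V)\ge\rho\}$. For $r\ge0$, let
\begin{equation}\label{eq:G}
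G(r):=\max\{I(T\wedge E):\ I(X\wedge Y)\ge\rho,\ \ I(X\wedge Y|T)\ge\rho-r\},
\end{equation}
where $T-X-(Y,E)$ is a Markov chain, $P_{Y|X}=V$ and $P_{E|X}=U$.
\end{defn}

By the support lemma \cite[Lemma 15.4]{info}, the three quantities in \eqref{eq:G} can be preserved with a $T$ that takes at most $|\mathbf X|+1$ values, so the maximum exists. For $\rho=C_V$, the constraints say that $P_X$ achieves capacity and $I(T\wedge Y)\le r$. Thus $G$ is a two-channel form of the function studied in \cite{ww}.

\begin{lem}\label{lem:G}
$G$ is nondecreasing, concave and continuous on $(0,\infty)$. It satisfies $0\le G\le C_*\le C_U$ and $G(\rho)=C_*$. Moreover:
\begin{enumerate}
\item[(a)] If $r>0$ and $G(r)\le r$, then $G(r+\tau)\le G(r)+\tau$ for all $\tau\ge0$.
\item[(b)] There is a unique $\lambda\ge0$ with $\lambda=G(R+\lambda)$, and $r-G(r)>R$ for all $r>R+\lambda$.
\end{enumerate}
\end{lem}
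\begin{proof}
Monotonicity is clear. A constant $T$ with a capacity-achieving input is always feasible. Data processing gives $G\le C_*$, and $T=X$ gives equality at $r=\rho$. If we mix two feasible pairs and append the mixing variable to $T$, then $I(X\wedge Y|T)$ is averaged, while $I(X\wedge Y)$ and $I(T\wedge E)$ are at least averaged. Hence $G$ is concave. It follows that $G$ is continuous on $(0,\infty)$ and that $G(r)/r$ is nonincreasing, which proves (a). The function $r-G(r)=r(1-G(r)/r)$ is strictly increasing from any point at which it is positive. It is at most $R$ at $r=R$ and at least $R$ at $r=R+C_*$. This proves (b).
\end{proof}

\section{Information Density Bounds}\label{sec:density}

Let $b:\bA\to\bB$ be balanced and $B=b(A)$. For a given code, put
\[
\imath:=\log\big(|\bB|\,P_{B|E^n}(B|E^n)\big).
\]
The event $\imath>t$ says that $B$ lies in the list $\bL_t(E^n)$ of values whose posterior probability exceeds $e^t/|\bB|$. This list has at most $|\bB|e^{-t}$ elements.

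\begin{lem}\label{lem:all}
There is $c>0$, depending only on $U$, such that for every code and every $u>0$,
\[
\Pr(\imath>nC_U+2u)\le e^{-cu^2/n}+e^{-u}.
\]
\end{lem}
\begin{proof}
The capacity-achieving output distribution $Q$ of $U$ satisfies $D(U(\cdot|x)\|Q)\le C_U$ for all $x$. By Hoeffding's inequality, $U^n(E^n|X^n)\le e^{nC_U+u}Q^n(E^n)$ except with probability $e^{-cu^2/n}$. The probability that this inequality holds and $\imath>t$ is at most
\[
e^{nC_U+u}\sum_{e^n}Q^n(e^n)\frac{|\bL_t(e^n)|}{|\bB|}\le e^{nC_U+u-t}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:good}
Suppose that $\frac1n\log|\bB|\to r>0$ and $G(r)\le r$. For all $\eta,\kappa\in(0,1)$ there is $c>0$ such that, for all large $n$ and every code,
\[
\Pr\big(A\in\bA_\kappa,\ \imath>n(G(r)+\eta)\big)\le e^{-cn},
\]
where $\bA_\kappa$ is the set of labels decoded correctly with probability at least $\kappa$. In particular, $\Pr(\imath>n(G(r)+\eta))$ is exponentially small for codes with maximal error at most $\varepsilon$, and is at most $\varepsilon+o(1)$ for codes with average error at most $\varepsilon$.
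\end{lem}
\begin{proof}
Put $t=n(G(r)+\eta)$. If the first claim fails, then along a subsequence there are codes for which the probability is $p_n=e^{-o(n)}$. Let $\bA'$ consist of those $a\in\bA_\kappa$ with $\Pr(b(a)\in\bL_t(E^n)|A=a)\ge p_n/2$. Then $|\bA'|\ge p_n|\bA|/2$. Keep the lists fixed, transmit a uniform label $A'\in\bA'$, and put $B'=b(A')$. From now on $X^n,Y^n,E^n$ refer to this transmission. We have $H(A')=n\rho-o(n)$. Also $H(B')\ge\log|\bB|-o(n)$, because no value of $B'$ has probability above $2/(p_n|\bB|)$.

Apply Lemma~\ref{lem:blow} to both channels. With probability $1-o(1)$, the label $A'$ is among the outputs of $d_0$ on a Hamming ball of radius $o(n)$ around $Y^n$. Likewise, $B'$ is in the union of the lists $\bL_t$ over such a ball around $E^n$. The balls have $e^{o(n)}$ elements. Fano's inequality for lists gives $H(A'|Y^n)=o(n)$ and $H(B'|E^n)\le\log|\bB|-t+o(n)$. Hence
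\begin{equation}\label{eq:multi}
I(X^n\wedge Y^n)\ge n\rho-o(n),\quad I(X^n\wedge Y^n|B')\ge n(\rho-r)-o(n),\quad I(B'\wedge E^n)\ge t-o(n).
\end{equation}

Let $\nu$ be independent and uniform on $[n]$. Put $T=(\nu,B',Y^{\nu-1},E_{\nu+1}^n)$ and $(X,Y,E)=(X_\nu,Y_\nu,E_\nu)$, so that $T-X-(Y,E)$ is a Markov chain. Telescoping $H(Y^i,E_{i+1}^n|B')$ over $i$ gives
\[
\tfrac1nH(Y^n|B')-H(Y|T)=\tfrac1nH(E^n|B')-H(E|T)=:\tau,
\]
and $0\le\tau\le\log|\mathbf Y|$ by the chain rule. Consequently,
\[
\tfrac1nI(X^n\wedge Y^n)\le I(X\wedge Y),\quad
\tfrac1nI(X^n\wedge Y^n|B')=I(X\wedge Y|T)+\tau,\quad
\tfrac1nI(B'\wedge E^n)\le I(T\wedge E)-\tau .
\]
Reduce the alphabet of $T$ and pass to a subsequence on which $P_{TX}$ and $\tau$ converge. By \eqref{eq:multi}, the limit is feasible for $G(r+\tau)$ and shows that $G(r+\tau)\ge G(r)+\tau+\eta$. This contradicts Lemma~\ref{lem:G}(a).

For maximal error, take $\kappa=1-\varepsilon$. For average error, use $\Pr(A\notin\bA_\kappa)\le\varepsilon/(1-\kappa)$ and let $\kappa\downarrow0$.
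\end{proof}

\section{Hashing with Few Seeds}\label{sec:hash}

\begin{lem}\label{lem:flat}
Let $|\bM|$ divide $|\bB|$, and put $k_0=2J|\bM|\log(|\bB|+1)$. There are balanced maps $\phi_1,\dots,\phi_J:\bB\to\bM$ such that
\begin{equation}\label{eq:flat}
\sum_{j=1}^JD(\phi_jP\|\mix)\le\log\frac{|\bB|}{k}+3
\end{equation}
for every integer $k\in[k_0,|\bB|]$ and every distribution $P$ on $\bB$ whose masses are at most $1/k$.
\end{lem}
\begin{proof}
Such a $P$ is a mixture of uniform distributions on $k$-element sets, so by convexity it suffices to treat those. Choose all values of all maps independently and uniformly. By Lemma~\ref{lem:types}, for a fixed $k$-element set the left side of \eqref{eq:flat} exceeds $x$ with probability at most $(|\bB|+1)^{J|\bM|}e^{-kx}$. By the same lemma, all maps are balanced with probability at least $(|\bB|+1)^{-J|\bM|}$. Conditionally on this event, some $k$-element set violates \eqref{eq:flat} with probability at most
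\[
(e|\bB|/k)^k\,e^{k_0}\,e^{-k(\log(|\bB|/k)+3)}\le e^{-k}.
\]
Since $\sum_{k\ge1}e^{-k}<1$, suitable maps exist.
\end{proof}

\begin{lem}\label{lem:slice}
Let $f_j=\phi_j\circ b$, with $\phi_j$ from Lemma~\ref{lem:flat} and $b:\bA\to\bB$ balanced. Suppose that $0\le t_0\le t_1$ and
\begin{equation}\label{eq:room}
|\bB|e^{-t_1}\ge4nJ^2|\bM|\log(|\bB|+1).
\end{equation}
Then for every code,
\[
\sum_{j=1}^JI(f_j(A)\wedge E^n)\le t_0+(t_1-t_0)\Pr(\imath>t_0)+J\log|\bM|\Pr(\imath>t_1)+\log(nJ)+O(1).
\]
\end{lem}
\begin{proof}
The left side is the expectation of the left side of \eqref{eq:flat} at the posterior $P=P_{B|E^n}(\cdot|E^n)$. Split this posterior according to $\imath\le t_0$, $t_0<\imath\le t_1$ and $\imath>t_1$. Denote the weights of the parts by $\omega_0,\omega_1,\omega_2$, and use convexity.

Part $i$ always contributes at most $\omega_iJ\log|\bM|$. We use this bound for $i=2$, and also when $\omega_i<1/(nJ)$, where it is $O(1)$. In the remaining cases, the normalized part has masses at most $nJe^{t_i}/|\bB|$. By \eqref{eq:room}, Lemma~\ref{lem:flat} applies with $k=\lfloor|\bB|e^{-t_i}/(nJ)\rfloor$, and the contribution is at most $\omega_i(t_i+\log(2nJ)+3)$. Finally, use $\omega_0t_0+\omega_1t_1\le t_0+(t_1-t_0)\omega_1$ and take expectations.
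\end{proof}

\section{Codes Adapted to a Hash Family}\label{sec:codes}

\begin{defn}
Let $\ell:\bA\to[0,\infty)$ be bounded uniformly in $n$. A sequence of encoders \emph{exposes} a balanced map $f:\bA\to\bM$ at level $\ell$ if there are stochastic matrices $Q:\mathbf E^n\to\bM$ such that, with probability $1-o(1)$,
\[
\log\big(|\bM|\,Q(f(A)|E^n)\big)\ge n\ell(A)-o(n).
\]
\end{defn}

\begin{lem}\label{lem:expose}
Exposure at level $\ell$ implies $I(f(A)\wedge E^n)\ge n\Ex\ell(A)-o(n)$. If two encoders expose $f$ at levels $\ell$ and $\ell'$, then the encoder that follows the second on a set $\bA_0$ and the first elsewhere exposes $f$ at the level equal to $\ell'$ on $\bA_0$ and to $\ell$ elsewhere.
\end{lem}
\begin{proof}
With $Q'=(Q+\mix)/2$, we have $I(f(A)\wedge E^n)\ge\Ex\log(|\bM|Q'(f(A)|E^n))$, and the integrand is never below $-\log2$. This gives the first claim. For the second, average the two matrices.
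\end{proof}

Fix $K$, and let $f_1,\dots,f_K:\bA\to\bM$ be arbitrary balanced maps. For $\bS\subset[K]$, put $f_\bS=(f_i)_{i\in\bS}$ and
\[
p_\bS(a):=\Pr(f_\bS(A)=f_\bS(a)),\qquad h_j(a):=-\tfrac1n\log p_{[j]}(a).
\]
Then $0=h_0\le h_1\le\dots\le h_K\le\rho$. Given $r>0$ and $0\le\mu\le r$, define $\theta:=\mu/r$, $\bar h_j:=\min\{h_j,r\}$ and
\begin{equation}\label{eq:level}
\ell_j:=\max\big\{\theta(\bar h_j-\bar h_{j-1}),\ R-h_j+\theta\bar h_j\big\}.
\end{equation}
The first term is large when $f_j$ adds much information to the earlier maps. The second is large when the first $j$ maps together carry little information. The next lemma obtains both with one code.

\begin{lem}\label{lem:code}
Fix $P_{TX}$ with $I(T\wedge E)\ge\mu$. There is an encoder that exposes $f_j$ at level $\ell_j$ for every $j\in[K]$. If $P_{TX}$ satisfies the constraints in \eqref{eq:G}, the encoder can be chosen to have a decoder with maximal error $o(1)$.
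\end{lem}
\begin{proof}
Write $\delta_j=h_j-h_{j-1}$ and $\bar\delta_j=\bar h_j-\bar h_{j-1}$, so that $0\le\bar\delta_j\le\delta_j$. A likelihood ratio $0/0$ is read as $0$.

\emph{1) Regular labels.} Call $a$ regular if
\begin{equation}\label{eq:regular}
p_\bS(a)\le n\exp\Big(-n\sum_{i\in\bS}\delta_i(a)\Big)\quad\text{for all }\bS\subset[K].
\end{equation}
For fixed $\bS$, consider
\[
q(m_1,\dots,m_K)=\Pr(f_\bS(A)=m_\bS)\prod_{i\notin\bS}\Pr\big(f_i(A)=m_i\,\big|\,f_{[i-1]}(A)=m_{[i-1]}\big),
\]
with undefined factors set to zero. Summing over the $m_i$ with $i\notin\bS$ in decreasing order of $i$, and then over $m_\bS$, shows that $q$ has total mass at most one. Hence
\[
\Ex\Big[p_\bS(A)\exp\Big(n\sum_{i\in\bS}\delta_i(A)\Big)\Big]=\Ex\,\frac{q(f_{[K]}(A))}{p_{[K]}(A)}\le1.
\]
By Markov's inequality, at most a fraction $2^K/n$ of the labels is irregular.

\emph{2) The random code.} The \emph{profile} of $a$ is the vector of integers $k_j=\lceil nh_j(a)\rceil$, $j\in[K]$. There are at most $(n\rho+2)^K$ profiles. The first $\lceil\sqrt n\rceil$ channel uses carry a header that names the profile or one spare symbol. Since $C_V>0$, this can be done with maximal error $o(1)$. Index the other positions by $[N]$, where $N=n-\lceil\sqrt n\rceil$.

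For a given profile, put $s_0=0$, $s_j=\lfloor N\min\{k_j/(nr),1\}\rfloor$ and $\bI_j=\{s_{j-1}+1,\dots,s_j\}$. Every label with this profile satisfies
\begin{equation}\label{eq:block}
r|\bI_j|=n\bar\delta_j(a)+O(\sqrt n).
\end{equation}
For each profile, each $j\in[K]$ and each $m\in\bM$, independently draw a word $t_j(m)$ on $\bI_j$ with i.i.d.\ letters from $P_T$. Given these words, draw the codewords $x(a)$ of the regular labels independently. On $\bI_j$, pass the word $t_j(f_j(a))$ of the profile of $a$ through the memoryless channel $P_{X|T}$. After position $s_K$, use i.i.d.\ letters from $P_X$.

In steps 3 and 4, a fixed regular label $a$ is sent, and probabilities include the choice of the code.

\emph{3) The legitimate receiver.} In this step we assume the constraints in \eqref{eq:G}. Let $\bI_\bS=\bigcup_{j\in\bS}\bI_j$. For a regular candidate $a'$ with the announced profile, and with letters $t_i$ and $x_i$, define
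\[
\sigma_\bS(a')=\sum_{i\in\bI_\bS}\log\frac{V(Y_i|x_i)}{P_{Y|T}(Y_i|t_i)}+\sum_{i\in[N]\setminus\bI_\bS}\log\frac{V(Y_i|x_i)}{P_Y(Y_i)} .
\]
The receiver looks for a unique candidate with
\[
\sigma_\bS(a')\ge z_\bS:=N\rho-r|\bI_\bS|-g_n/2\quad\text{for all }\bS\subset[K].
\]
For the true label, $\sigma_\bS$ is a sum of independent bounded terms, and its mean is at least $N\rho-r|\bI_\bS|$. By Chebyshev's inequality, it passes all tests with probability $1-O(n/g_n^2)$.

Now let $a'\ne a$ and $\bS=\{j:f_j(a')=f_j(a)\}$. Given the words belonging to $a$ and the output, the letters of $x(a')$ are independent. Their distribution is $P_{X|T}(\cdot|t_i)$ on $\bI_\bS$ and $P_X$ elsewhere. Thus $\Ex e^{\sigma_\bS(a')}=1$, and $a'$ passes with probability at most $e^{-z_\bS}$. At most $|\bA|p_\bS(a)$ labels have this agreement set. By \eqref{eq:sizes}, \eqref{eq:regular} and \eqref{eq:block}, some wrong label passes with probability at most
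\[
\sum_\bS|\bA|\,p_\bS(a)\,e^{-z_\bS}\le2^Ke^{-g_n/2+O(\sqrt n)}=o(1).
\]

\emph{4) The eavesdropper.} For a given profile, call $m\in\bM$ \emph{$j$-plausible} if the letters $t_i$ of $t_j(m)$ satisfy
\[
\sum_{i\in\bI_j}\log\frac{P_{E|T}(E_i|t_i)}{P_E(E_i)}\ge\mu|\bI_j|-n^{2/3}.
\]
For each profile and each $j$ we form two lists. The list $\bL_j$ contains the $j$-plausible messages. The list $\bL_j'$ contains the values $f_j(a')$ of all regular labels $a'$ of this profile for which $f_i(a')$ is $i$-plausible for every $i\le j$.

Consider the lists for the profile of $a$. By Chebyshev's inequality, both contain $f_j(a)$ with probability $1-O(n^{-1/3})$. Given $E^n$, a value $m\ne f_i(a)$ is $i$-plausible with probability at most
\begin{equation}\label{eq:plausible}
e^{-\mu|\bI_i|+n^{2/3}}=e^{-n\theta\bar\delta_i(a)+O(n^{2/3})},
\end{equation}
by Markov's inequality and \eqref{eq:block}. These events are conditionally independent for different $i$.

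Taking $\bS=\{j\}$ in \eqref{eq:regular} gives $n\delta_j(a)\le\log(n|\bM|)$. The true value can therefore be absorbed into the estimate
\[
\Ex|\bL_j|\le|\bM|\,e^{-n\theta\bar\delta_j(a)+O(n^{2/3})}.
\]
For $\bL_j'$, we count the distinct tuples $f_{[j]}(a')$ of labels with the profile of $a$. Each has probability at least $e^{-nh_j(a)-1}$ under $f_{[j]}(A)$. By \eqref{eq:regular}, the number that agree with $f_{[j]}(a)$ exactly on $\bS\subset[j]$ is at most
\[
p_\bS(a)\,e^{nh_j(a)+1}\le en\exp\Big(n\sum_{i\in[j]\setminus\bS}\delta_i(a)\Big).
\]
Multiply by \eqref{eq:plausible} for each $i\in[j]\setminus\bS$ and sum over $\bS$. Since $\delta_i-\theta\bar\delta_i\ge0$ for all $i$, we obtain
\[
\Ex|\bL_j'|\le e^{n(h_j(a)-\theta\bar h_j(a))+O(n^{2/3})}.
\]
By Markov's inequality, with probability $1-o(1)$ the smaller of the two lists contains $f_j(a)$ and has at most $|\bM|e^{-n\ell_j(a)+o(n)}$ elements. Let $Q_j(\cdot|E^n)$ be the average of the uniform distributions on $\bL_j$ and $\bL_j'$ over all profiles, with empty lists replaced by $\bM$. There are polynomially many profiles, so on this event $|\bM|Q_j(f_j(a)|E^n)\ge e^{n\ell_j(a)-o(n)}$.

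\emph{5) Fixing the code.} Call a transmission bad if its label is irregular, if step 4 fails for some $j$, or, when step 3 applies, if the receiver errs. For a uniform label this has probability at most some $\eta_n\to0$. Fix a code with the same bound. If step 3 does not apply, encode the irregular labels arbitrarily, and we are done.

Otherwise, consider the labels whose conditional probability of a bad transmission exceeds $\sqrt{\eta_n}$. They form a fraction at most $\sqrt{\eta_n}$ and include the irregular labels. Encode them instead by the spare header followed by an ordinary length-$N$ code with $|\bA|$ words and maximal error $o(1)$. Such a code exists by Feinstein's lemma \cite{feinstein} and Chebyshev's inequality, since $(NC_V-\log|\bA|)/\sqrt n\to\infty$. Keep the matrices $Q_j$ and the decoding rules for the other headers. The maximal error is now $o(1)$, and the probability that exposure fails has grown by at most $\sqrt{\eta_n}$.
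\end{proof}

\begin{lem}\label{lem:sum}
For every label, $\sum_{j=1}^K\ell_j\ge\theta\bar h_K$. If $r=R+\mu$, then also
\[
\ell_j\ge(1-\theta)(r-\bar h_j)\qquad\text{and}\qquad\sum_{j=1}^K\ell_j\ge\mu(1-\theta^K).
\]
\end{lem}
\begin{proof}
The first terms in \eqref{eq:level} telescope, which gives the first claim. Let $r=R+\mu$, so that $R=(1-\theta)r$. If $h_j\le r$, the second term in \eqref{eq:level} equals $(1-\theta)(r-\bar h_j)$. If $h_j>r$, this expression is zero and $\ell_j\ge0$. Finally, let $k$ be the largest index in $\{0,\dots,K\}$ with $r-\bar h_k\le r\theta^k$, where $\theta^0=1$. Telescoping up to $k$ and using the second claim after $k$ gives
\[
\sum_{j=1}^K\ell_j\ge\theta r(1-\theta^k)+(1-\theta)r\sum_{j=k+1}^K\theta^j=\mu(1-\theta^K).\qedhere
\]
\end{proof}

\section{Achievability and Converse Bounds on the Wiretap Channel}\label{sec:main}

\begin{thm}[Maximal error]\label{thm:max}
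In the model of Section~\ref{sec:model}, let $0<R<\rho-C_*$. Let $\lambda$ solve $\lambda=G(R+\lambda)$, and put $\theta=\lambda/(R+\lambda)$. For every sequence $J=J_n\ge1$ with $\log J=o(n)$,
\[
\lambda(1-\theta^J)-o(1)\le\frac Jn\,\Lm^*(J)\le\lambda+o(1).
\]
In particular, $\Lm^*(J)=(\lambda+o(1))\,n/J$ if also $J\to\infty$.
\end{thm}
\begin{proof}
For the converse, take any family and a constant $K_0$, and put $K=\min\{J,K_0\}$. Apply Lemma~\ref{lem:code} to the first $K$ maps, with $r=R+\lambda$, $\mu=\lambda$ and a pair $P_{TX}$ that attains $G(r)$. The code has maximal error $o(1)$. By Lemmas~\ref{lem:expose} and~\ref{lem:sum},
\[
\sum_{j=1}^KI(f_j(A)\wedge E^n)\ge n\lambda(1-\theta^K)-o(n).
\]
The other terms of \eqref{eq:leak} are nonnegative. Since $\theta<1$, letting $K_0\to\infty$ proves the lower bound.

For achievability, note that $R+\lambda\le R+C_*<\rho$, and take $r\in(R+\lambda,\rho)$. By Lemma~\ref{lem:G}(b), $r-G(r)-\eta>R$ for all small $\eta>0$. Let $|\bB|$ be the largest power of two not exceeding $e^{nr}$, and let $b:\bA\to\bB$ be any balanced map. Apply Lemma~\ref{lem:slice} with $t_0=t_1=n(G(r)+\eta)$. Condition \eqref{eq:room} holds for large $n$, and $\Pr(\imath>t_1)$ is exponentially small by Lemma~\ref{lem:good}. Hence $J\Lm^*(J)\le n(G(r)+\eta)+o(n)$. Let $\eta\downarrow0$ and then $r\downarrow R+\lambda$.
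\end{proof}

\begin{thm}[Average error]\label{thm:av}
In the model of Section~\ref{sec:model}, let $0<R\le\rho-C_U$, $J=J_n\to\infty$ and $\log J=o(n)$. Assume that
\begin{equation}\label{eq:backoff}
w_n:=\log|\bA|-\log|\bM|-nC_U\quad\text{satisfies}\quad w_n/\sqrt{n\log(nJ)}\to\infty,
\end{equation}
which is automatic for $R<\rho-C_U$. Then
\[
\lim_{n\to\infty}\frac Jn\,\La^*(J)=(1-\varepsilon)\,G(R+C_U)+\varepsilon\,C_U .
\]
\end{thm}
\begin{proof}
Put $r=R+C_U$, and note that $G(r)\le C_U<r$.

For the converse, fix $\varepsilon'\in(0,\varepsilon)$, $\eta\in(0,1)$ and $K$ with $\varepsilon'K\eta R\ge C_U$. Apply Lemma~\ref{lem:code} twice to the first $K$ maps of an arbitrary family. The first encoder uses $\mu=G(r)$ and a pair that attains $G(r)$, so it has maximal error $o(1)$. The second uses $\mu=C_U$ and $T=X$ with a capacity-achieving input distribution of $U$. Let $\bA_0$ consist of $\lfloor\varepsilon'|\bA|\rfloor$ labels with the smallest values of $h_K$. Follow the second encoder on $\bA_0$ and the first elsewhere, and use the first decoder. The average error is at most $\varepsilon'+o(1)$. We bound $\Sigma:=\frac1n\sum_{j\le K}I(f_j(A)\wedge E^n)$ by Lemmas~\ref{lem:expose} and~\ref{lem:sum} in two cases.

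If $h_K\ge(1-\eta)r$ everywhere outside $\bA_0$, then
\[
\Sigma\ge(1-\varepsilon')(1-\eta)G(r)+\varepsilon'C_U\big(1-(C_U/r)^K\big)-o(1).
\]
Otherwise $h_j\le h_K<(1-\eta)r$ on all of $\bA_0$. Each of the $K$ levels is then at least $(1-C_U/r)\eta r=\eta R$ on $\bA_0$. Thus $\Sigma\ge\varepsilon'K\eta R-o(1)\ge C_U-o(1)$, and the previous bound holds again. Let $K\to\infty$, then $\eta\downarrow0$ and $\varepsilon'\uparrow\varepsilon$.

For achievability, put $u=\frac14\min\{w_n,\ n^{3/4}(\log(nJ))^{1/4}\}$. Then $u=o(n)$ and $u/\sqrt{n\log(nJ)}\to\infty$. Let $|\bB|$ be the largest power of two not exceeding $|\bM|e^{nC_U+4u}$, so that $|\bM|\le|\bB|\le|\bA|$ and $\frac1n\log|\bB|\to r$. Apply Lemma~\ref{lem:slice} with
\[
t_1=nC_U+2u,\qquad t_0=\min\{n(G(r)+\eta),\,t_1\}.
\]
Condition \eqref{eq:room} holds for large $n$ because $u/\log(nJ)\to\infty$. Lemma~\ref{lem:all} gives $J\log|\bM|\Pr(\imath>t_1)\to0$. If $t_0<t_1$, Lemma~\ref{lem:good} gives $\Pr(\imath>t_0)\le\varepsilon+o(1)$. In either case,
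\[
J\La^*(J)\le(1-\varepsilon)t_0+\varepsilon t_1+o(n)\le n\big((1-\varepsilon)(G(r)+\eta)+\varepsilon C_U\big)+o(n).
\]
Let $\eta\downarrow0$.
\end{proof}

The next theorem shows that above the thresholds $\rho-C_*$ and $\rho-C_U$, the worst-case leakage is linear in $n$ for any number of seeds.

\begin{thm}[Universal hashing]\label{thm:univ}
In the model of Section~\ref{sec:model}, let $C_U\le\rho$. Every sequence of c-universal$_2$ families satisfies
\begin{align*}
\tfrac1n\Lm(F)&\to|R-(\rho-C_*)|^+,\\
\tfrac1n\La(F)&\to(1-\varepsilon)\,|R-(\rho-C_*)|^++\varepsilon\,|R-(\rho-C_U)|^+ .
\end{align*}
For every other sequence of families, the lower limits are at least these values.
\end{thm}
\begin{proof}
Take $B=A$. As in \cite{bennett}, Jensen's inequality over the seed and universality give
\[
I(M\wedge E^nS)=\Ex\log\Big(|\bM|\sum_{a:f_S(a)=f_S(A)}P_{A|E^n}(a|E^n)\Big)\le\Ex\log\Big(1+\frac{|\bM|}{|\bA|}e^{\imath}\Big).
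\]
Since $\imath\le\log|\bA|$, the upper bounds follow from Lemma~\ref{lem:all} and from Lemma~\ref{lem:good} with $r=\rho$.

For the lower bounds, apply Lemma~\ref{lem:code} to the identity map of $\bA$, with $K=1$, $r=\rho$ and $T=X$. Do this once with $\mu=C_*$ and once with $\mu=C_U$, each time with an input distribution that attains $\mu$. The first code has maximal error $o(1)$. Each code has a matrix with $Q(A|E^n)\ge e^{n\mu-o(n)}/|\bA|$ with probability $1-o(1)$. The image of $Q$ under any balanced $f:\bA\to\bM$, averaged with $\mix$, exposes $f$ at level $|R-\rho+\mu|^+$, uniformly in $f$. For maximal error, use the first code. For average error, use the second encoder on a fraction $\varepsilon'<\varepsilon$ of the labels, apply Lemma~\ref{lem:expose}, and let $\varepsilon'\uparrow\varepsilon$.
\end{proof}

Two usual ways of choosing a small family need not attain the constant of Theorem~\ref{thm:max}.

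\begin{thm}[Sampled and linear families]\label{thm:usual}
In the model of Section~\ref{sec:model}, let $0<R<\rho-C_*$ and $J\to\infty$.
\begin{enumerate}
\item[(a)] If the members of $F$ are drawn independently and uniformly from a c-universal$_2$ family, then $\frac Jn\Lm(F)\ge C_*-o(1)$ with probability tending to one.
\item[(b)] If the members of $F$ are linear over $\mathbb F_2$, then $\frac Jn\Lm(F)\ge q\min\{r_q,G(r_q)\}-o(1)$ for every fixed integer $q\ge1$ with $r_q:=\rho-q(\rho-R)>0$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Fix $K>2\rho/R$. The map $f_{[K]}$ is injective except with probability at most $|\bA|^2|\bM|^{-K}\to0$, and then $h_K=\rho-o(1)$. Apply Lemmas~\ref{lem:expose}--\ref{lem:sum} with $r=\rho$, $\mu=C_*$, $T=X$ and an input distribution that attains $C_*$.

(b) Let $\bA=\mathbb F_2^k$ and $\bM=\mathbb F_2^m$. The row spaces of $f_1,\dots,f_q$ have a common subspace of dimension $k-q(k-m)$. It defines a balanced map $\psi$ of rate $r_q+o(1)$ that is a function of each of $f_1,\dots,f_q$. Apply Lemma~\ref{lem:code} to $\psi$ alone, with $r=r_q$, $\mu=\min\{r_q,G(r_q)\}$ and a pair that attains $G(r_q)$. For the resulting code, $I(f_j(A)\wedge E^n)\ge I(\psi(A)\wedge E^n)\ge n\mu-o(n)$ for all $j\le q$.
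\end{proof}

\begin{rem}
Let $0<C_*<\rho-R$, so that $\lambda>0$ by the concavity of $G$. Consider a leakage budget $\beta_n=o(n)$ with $\beta_n\ge e^{-o(n)}$. By Theorem~\ref{thm:max}, the least $J$ with $\Lm^*(J)\le\beta_n$ is $(1+o(1))\lambda n/\beta_n$. This determines the optimal seed length $\log J$ up to an additive $o(1)$.
\end{rem}

\begin{rem}
Let $V$ be the noiseless binary channel, and let $U$ deliver each bit with probability $\theta\in(0,1)$ and erase it otherwise. Measure information in bits and take $\rho=1$. Then $G(r)=\theta\min\{r,1\}$. For $R<1-\theta$, the constants of Theorems~\ref{thm:max} and~\ref{thm:av} are
\[
\frac{\theta R}{1-\theta}\qquad\text{and}\qquad\theta\big((1-\varepsilon)(R+\theta)+\varepsilon\big).
\]
They differ even in the limit $\varepsilon\downarrow0$. A sampled family has constant at least $\theta$, so it loses a factor of at least $(1-\theta)/R$. For $\theta=1/(4q)$ and $R=1-2\theta$, a linear family has constant at least $1/8$, so it loses a factor of more than $q/2$. Both losses can be arbitrarily large.

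If $V$ and $U$ are binary symmetric with crossover probabilities $p<p'<1/2$ and $\rho=C_V$, then Mrs.\ Gerber's lemma \cite{wz} gives $G(1-h(\alpha*p))=1-h(\alpha*p')$. Here $h$ is the binary entropy and $*$ is binary convolution. For $0<R<h(p')-h(p)$, it follows that $\lambda=1-h(\alpha*p')$, where $\alpha\in(0,1/2)$ solves $h(\alpha*p')-h(\alpha*p)=R$.
\end{rem}

\begin{rem}
Take a degraded channel and $\rho=C_V$, as in \cite{akcay}. For code sizes as in \eqref{eq:sizes}, Theorem~\ref{thm:univ} replaces the bound $|R-(C_V-C_U)|^+$ of \cite[Theorem 2]{akcay} by the exact worst-case value. The threshold $C_V-C_U$ cannot be raised under average error, whereas it becomes $C_V-C_*$ under maximal error.

Theorem~\ref{thm:av} also covers the second-order scaling of \cite{akcay}. Let $C_V>C_U$ and $\log|\bM|=n(C_V-C_U)+(\sqrt n)^{1+\gamma}L+O(1)$, with $0<\gamma<1$ and $L<0$. If $g_n=o((\sqrt n)^{1+\gamma})$ and $J\to\infty$ at most polynomially, then \eqref{eq:backoff} holds and
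\[
\La^*(J)=\big((1-\varepsilon)C_*+\varepsilon C_U+o(1)\big)\,n/J .
\]
\end{rem}

\begin{rem}
We could not have relied on \cite[Conjecture 1]{akcay}. It asserts that $H(A|E^n)-H_{1+s}(A|E^n)=O(\sqrt n)$ at $s=1/\sqrt n$ for all capacity-achieving codes, where $H_{1+s}(A|E^n)=-\frac1s\log\Ex\,P_{A|E^n}(A|E^n)^s$. It fails for codes of the sizes considered here.

Take the erasure example with $\theta=1/2$, and let $m=\lceil n^{3/4}\rceil$. The words $(0^m,u,0^m,v)$ and $(1^m,u,u,v)$, with $u\in\{0,1\}^m$ and $v\in\{0,1\}^{n-3m}$, form an error-free code whose rate tends to one bit. The eavesdropper learns which of the two forms was sent, except with probability $2^{-m}$. Up to $o(1)$, the mean of $-\log_2P_{A|E^n}(A|E^n)$ is therefore $(n-3m)/2+m/2$ for the first form and $(n-3m)/2+m/4$ for the second. The entropy $H(A|E^n)$ is the average of these means. By Jensen's inequality applied to the second form alone, $H_{1+s}(A|E^n)$ exceeds the second mean by at most $1/s$ bits. The difference is thus at least $m/8-\sqrt n-o(1)$ bits.
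\end{rem}

\section{Conclusion}

For discrete memoryless channels, code sizes as in \eqref{eq:sizes} and rates below the worst-case secrecy threshold, we have found the exact leading constant of the least worst-case leakage when the number of seeds grows subexponentially. The constant depends on the error criterion. It is attained by a fixed compression followed by a nonexplicit seeded hash function. For a fixed number $J$ of seeds and maximal error, our bounds differ by the factor $1-\theta^J$, and the exact value remains open. Our converse also leaves open the case $g_n=O(\sqrt n)$.

\end{document}
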